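# Persistent Monitoring without Feedback: A Sharp Factor of 2+√3 for Sensors with Footprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot travels between sites to observe transient events that arrive at several stations as independent Poisson processes. From each site it sees a given set of stations, called the footprint of the site. We ask how much the robot loses if it cannot tell, during the mission, whether it has observed anything. Performance at a station is the time-average age of the latest observed event, which is half the length-weighted delay between observations. We prove that every feedback policy has an open-loop counterpart with the same observation rates and at most $2+\sqrt3\approx3.732$ times the age, at all stations simultaneously. Deterministic periodic policies come arbitrarily close to this guarantee. When footprints are arbitrary, the constant is best possible, even for the maximum age over stations, with equal arrival rates and with travel on an undirected planar graph. For a point sensor, which sees each station only from its own location, we show that the worst-case factor for the maximum age tends to $(e+1)/(e-1)\approx2.164$ as the largest mean inter-arrival time becomes negligible relative to their sum.

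## I. Introduction

Two wardens survey owls in identical forests. Each walks between listening posts, and from each post a few territories are within earshot. The first warden listens as she records. She knows which owls she has just heard and can choose her next post accordingly. The second carries a recorder whose tapes will be examined only after the season, so he must plan from the calling rates alone. Both want to avoid long stretches in which some territory yields no call. The first warden will do better, but by how much? Can a sufficiently awkward forest make her advantage arbitrarily large?

The second warden faces the kind of problem introduced by Yu, Karaman, and Rus [1]. They optimize open-loop cyclic schedules for a robot that waits for Poisson events, and they give practical reasons why a robot may be unable to interpret its own data. They close by suggesting feedback policies, sensors with footprints, and periodic policies as extensions. This paper takes the three together and asks whether one constant bounds the value of feedback over all geometries and footprints. We weight each delay by its length, so that a policy cannot hide one very long delay among many short ones. Under this criterion the best constant is $2+\sqrt3$.

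**Related Work:** The model of [1] has been extended to unknown arrival rates [2]. Open-loop patrols with travel times and a related criterion, the expected time to detect an intruder, are studied in [3]. Our criterion is known in networking as the *age of information*, and [4] treats it for an agent moving on a graph.

The closest earlier comparisons of feedback and open-loop policies concern wireless scheduling. There, drawing an independent random action in every slot is within a factor of two of optimal [5], even under general interference constraints [6]. Other studies of slotted scheduling with and without feedback include [7], [8]. In those models switching between actions is free. A traveling robot cannot redraw its position at every instant, so the factor-two argument does not apply. Our lower bounds show that its conclusion fails too.

We borrow two ideas from elsewhere. The first is to run an adaptive policy on simulated outcomes. Gupta, Nagarajan, and Singla used this for stochastic probing [9], and it gives the sharp adaptivity gap of two for monotone submodular maximization [10]. In probability it is known as tangent decoupling [11], for which sharp moment inequalities for sums are available [12]. These results do not cover the squared gaps of a point process. The second idea is the coarse differentiation of Eskin, Fisher, and Whyte [13], applied to recursively composed graphs as in Lee and Raghavendra [14]. We use it to show that backtracking and uneven waiting cannot help an open-loop robot at every scale.

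**Contributions:** First, we prove a decoupling inequality for the age of a point process, which gives the factor $2+\sqrt3$ for every instance. Second, we construct instances with footprints on which no open-loop policy achieves a smaller constant, although the robot may wait anywhere and travel in any direction. Third, for the point sensor of [1] with unrestricted routes, we determine the limiting constant $(e+1)/(e-1)$ when no station dominates. To our knowledge, no constant bound on the value of feedback for the mean age was known under general travel times.

Section II states the problem. Sections III and IV prove the upper and lower bounds. Section V treats point sensors, and Section VI concludes. Table I collects the main symbols.

**Table I.** Main symbols.

| Symbol | Meaning |
|---|---|
| $\lambda_i$ | Arrival rate at station $i$ |
| $\Lambda_i(t)$ | Exposure of station $i$ up to time $t$ |
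| $A_i(\pi)$, $J(\pi)$ | Mean age at station $i$, and its maximum over $i$ |
| $J^{\rm fb}$, $J^{\rm ol}$ | Optimal values of $J$ with and without feedback |
| $\lVert E\rVert_i$ | Gap norm of a set $E$ of times, defined in (1) |
| $\sigma$, $\gamma$ | $(\sum_i1/\lambda_i)^{-1}$ and $\max_i\sigma/\lambda_i$ |

## II. Problem Statement

An *instance* has $n$ stations and a finite metric space of *sites*, one of which is the start. Events at the stations form independent Poisson processes with rates $\lambda_i>0$. Each site has a *footprint*, an arbitrary set of stations, and every station belongs to some footprint.

A trajectory alternates between waits, possibly of length zero, and trips. A trip takes time equal to the distance traveled, and nothing is observed during it. A waiting robot observes all events at the stations in the footprint of its site. In a *point-sensor* instance, the sites are the stations and each site sees only itself. The model of [1] is the point-sensor case with Euclidean distances.

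A *feedback* policy decides when to leave and where to go using past observations and private randomness. It is *open-loop* if its trajectory is independent of the events. It is *periodic* if it repeats one deterministic closed trajectory, which may visit a site many times.

The *exposure* $\Lambda_i(t)$ is $\lambda_i$ times the time spent watching station $i$ during $[0,t]$. Its expectation is the expected number of events observed there. The *observation rate* is $\lim_{H\to\infty}\mathbb E\Lambda_i(H)/H$, when this exists. The *age* $a_i(t)$ is the time since the last observed event at station $i$, or $t$ if there has been none. We set

$$A_i(\pi)=\limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^Ha_i(t)\,dt,\qquad J(\pi)=\max_iA_i(\pi).$$

**Remark.** The observations at a station cut $[0,H]$ into *gaps*, and $2\int_0^Ha_i$ is the sum of their squared lengths. The delay objective of [1] instead counts once each gap that contains a trip. That suits cyclic routes, but it does not prevent starvation on general routes. With two distant pairs of stations, a robot can shuttle within one pair for so long that the distance between the pairs hardly affects the average. We therefore use the age throughout.

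Let $J^{\rm fb}$ and $J^{\rm ol}$ be the infima of $J$ over feedback and open-loop policies.

**Problem 1.** *Find the supremum of $J^{\rm ol}/J^{\rm fb}$ over all instances.*

**Problem 2.** *Find the limit, as $\gamma\to0$, of the worst-case ratio over point-sensor instances.*

One quadratic form is used in all the proofs. For a bounded deterministic set $E$ of times, let

$$\|E\|_i^2=\mathbb E\sum_{\text{gaps }G}|G\cap E|^2=\iint_{E\times E}\Pr(\text{no observation at }i\text{ between }s\text{ and }t)\,ds\,dt.\tag{1}$$

Thus $\|[0,H]\|_i^2=2\,\mathbb E\int_0^Ha_i$ and $\|E\|_i\le|E|$. For disjoint $E$ and $E'$, nonnegativity of the integrand and Minkowski's inequality give

$$\|E\|_i^2+\|E'\|_i^2\le\|E\cup E'\|_i^2\le(\|E\|_i+\|E'\|_i)^2.\tag{2}$$

Along a deterministic trajectory the probability in (1) is $e^{-|\Lambda_i(t)-\Lambda_i(s)|}$. A slotted version of this form appears in [8]. For a random open-loop trajectory, we always evaluate (1) conditionally on the trajectory. We omit $i$ when it is clear.

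## III. A Universal Bound on the Value of Feedback

The *replay* $\tilde\pi$ of a feedback policy $\pi$ simulates an independent copy of all events and follows the trajectory that $\pi$ would take on that copy. It is open-loop, and its trajectory has the same law as that of $\pi$.

**Theorem 1 (Universal Bound).** *For every instance and every feedback policy $\pi$, the following hold.*

*(a) Over every horizon and at every station, $\tilde\pi$ observes the same expected number of events as $\pi$ and has at most $2+\sqrt3$ times its expected integrated age. In particular, $A_i(\tilde\pi)\le(2+\sqrt3)A_i(\pi)$.*

*(b) If $J(\pi)<\infty$ and $\varepsilon>0$, some periodic policy $\pi'$ has $A_i(\pi')\le(2+\sqrt3)A_i(\pi)+\varepsilon$ for all $i$. If $\pi$ has observation rates, those of $\pi'$ can be taken within $\varepsilon$ of them.*

The proof rests on Lemmas 2–4. The first is the decoupling inequality.

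**Lemma 2.** *Fix a feedback policy, a station, and a horizon $H$. Let*

$$U=\mathbb E\iint_{[0,H]^2}e^{-|\Lambda(t)-\Lambda(s)|}\,ds\,dt,\qquad U_0=2\,\mathbb E\int_0^Ha(t)\,dt.$$

*Then $U\le(2+\sqrt3)U_0$.*

*Proof.* We may assume that after time $H$ the robot goes to watch the station forever. Let $T_0=0$, and let $T_1<T_2<\cdots$ be the observation times. They form a point process with continuous compensator $\Lambda$, and $\Lambda(t)\to\infty$. We use the time-change theorem [15, Ch. II]: for every finite stopping time $S$, the values $\Lambda(T_k)-\Lambda(S)$ with $T_k>S$ form a unit-rate Poisson process independent of the history $\mathcal F_S$.

A unit exponential variable $X$ has $\mathbb Ee^{-2X}=1/3$. Hence

$$\mathbb E\Big[\sum_{k:\,T_k>t}e^{-2(\Lambda(T_k)-\Lambda(t))}\,\Big|\,\mathcal F_t\Big]=\frac13+\frac19+\cdots=\frac12,\tag{3}$$

and the first observation after $t$ contributes $1/3$. Put $X_k=\Lambda(T_{k+1})-\Lambda(T_k)$ and

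$$y_k=\int_0^H\mathbf 1_{\{s<T_k\}}\,e^{\Lambda(s)-\Lambda(T_k)}\,ds,\qquad z_k=\int_0^H\mathbf 1_{\{T_k\le s<T_{k+1}\}}\,e^{\Lambda(s)-\Lambda(T_{k+1})}\,ds.$$

Then $y_0=0$ and $y_{k+1}=e^{-X_k}y_k+z_k$.

Write $y_k^2$ and $z_k^2$ as double integrals. For $s\le t<T$,

$$e^{\Lambda(s)-\Lambda(T)}e^{\Lambda(t)-\Lambda(T)}=e^{-(\Lambda(t)-\Lambda(s))}\,e^{-2(\Lambda(T)-\Lambda(t))}.$$

Conditioning on $\mathcal F_t$ and using (3) gives $\sum_k\mathbb Ey_k^2=U/2$. In $\sum_kz_k^2$, the pair $(s,t)$ occurs only if no observation separates its members, and then $T$ is the first observation after $t$. Bounding the first factor by one gives $\sum_k\mathbb Ez_k^2\le U_0/3$. Finally, $X_k$ is independent of $y_k$, so $\sum_k\mathbb E(e^{-X_k}y_k)^2=U/6$.

Minkowski's inequality applied to the recursion yields

$$\sqrt{U/2}\le\sqrt{U/6}+\sqrt{U_0/3}.$$

Since $U\le H^2<\infty$, we obtain $U\le2U_0/(\sqrt3-1)^2=(2+\sqrt3)U_0$. $\square$

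The next two lemmas remove the randomization.

**Lemma 3.** *Fix a deterministic trajectory and a station. Let $E_1,\dots,E_m$ be sets of times in increasing order, with exposure at least $\kappa>0$ between consecutive sets. Then*

$$\Big\|\bigcup_kE_k\Big\|^2\le\coth(\kappa/2)\sum_k\|E_k\|^2.$$

*Proof.* For $s\in E_k$, $t\in E_l$, and $k<l$,

$$\Lambda(t)-\Lambda(s)\ge[\Lambda(\sup E_k)-\Lambda(s)]+\kappa(l-k)+[\Lambda(t)-\Lambda(\inf E_l)].$$

Squaring and using $x+y\ge|x-y|$ for $x,y\ge0$ shows that $\int_{E_k}e^{\Lambda(s)-\Lambda(\sup E_k)}ds\le\|E_k\|$. The corresponding integral over $E_l$ is at most $\|E_l\|$. So $E_k\times E_l$ contributes at most

$$e^{-\kappa|k-l|}\|E_k\|\|E_l\|\le\tfrac12e^{-\kappa|k-l|}\big(\|E_k\|^2+\|E_l\|^2\big).$$

Summing with $\sum_{d\in\mathbb Z}e^{-\kappa|d|}=\coth(\kappa/2)$ proves the claim. $\square$

**Lemma 4.** *Suppose that for every $H$ there is a random open-loop trajectory from the start site whose duration $D$ has mean $H$, and that*

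$$\mathbb E\|[0,D]\|_i^2\le(2C_i+o(1))H$$

*for finite constants $C_i$. Then for every $\varepsilon>0$ some periodic policy has $A_i\le C_i+\varepsilon$ for all $i$. If $\mathbb E\Lambda_i(D)/H\to r_i$, its observation rates can be taken within $\varepsilon$ of the $r_i$.*

*Proof.* Fix $\kappa>0$. A *connector* finishes any trip in progress, gives every station exposure at least $\kappa$, and returns to the start. We pad all connectors to a common duration $w$ that does not depend on $H$.

By the law of large numbers, there is a finite list of outcomes of the random trajectory whose averages of $D$, $\|[0,D]\|_i^2$, and $\Lambda_i(D)$ are all within one of their expectations. Repeat this list, with a connector after each piece.

Consider a whole number of periods, containing $m$ pieces in total. The elapsed time is $m(H+O(1))$. By Lemma 3, the union of the pieces has squared norm at most $\coth(\kappa/2)\,m(2C_i+o(1))H$. Applying Lemma 3 separately to the odd and even connectors bounds the norm of all connectors by $2w\sqrt{m\coth(\kappa/2)}$.

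By (2), $A_i\le\coth(\kappa/2)C_i+o(1)$ as $H\to\infty$. The observation rates are $r_i+o(1)$. Choose $\kappa$ large and then $H$ large. $\square$

*Proof of Theorem 1.* The trajectories of $\pi$ and $\tilde\pi$ have the same law, so their expected exposures agree. In the notation of Lemma 2, their expected integrated ages are $U_0/2$ and $U/2$. This proves (a). For (b), apply Lemma 4 to the replay stopped at time $H$. $\square$

**Remark.** Lemma 2 uses only that $\Lambda$ is the continuous compensator of the observations. Part (a) therefore also holds for teams of robots, for sensing in motion, and for position-dependent detection probabilities.

## IV. Sharpness of the Bound

The replay makes no attempt to improve the simulated trajectory. Nevertheless, no conversion to open-loop policies has a better guarantee.

**Theorem 5 (Sharpness).** *For every $\delta>0$ there are an instance with footprints and a feedback policy $\pi$, with $J(\pi)<\infty$, such that every open-loop policy $\pi'$ satisfies*

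$$J(\pi')\ge(2+\sqrt3-\delta)\,J(\pi).$$

*All arrival rates are equal, and the travel times are shortest-path distances in an undirected planar graph. Under $\pi$, each station receives at least a $(1-\delta)/n$ share of the observations.*

The proof has three ingredients. We first find a viewing rule for one station that makes Lemma 2 nearly tight. We then build a graph in which every direct crossing amounts to replaying that rule at many stations. Finally, we nest such graphs so that every good open-loop trajectory consists mostly of direct, evenly paced crossings at some scale.

Throughout this section, let

$$b=1-\frac1{\sqrt3},\qquad\psi(x)=\frac{2+\sqrt3+x}{2-\sqrt3+x}\quad(x\ge0).$$

Each edge will take time $b$, and the feedback robot will wait for $1/\sqrt3$ at each site. An open-loop robot that waits $x$ times as long will incur a factor of about $(b+x/\sqrt3)\psi(x)$ or more. The value of $b$ makes $x=1$ its best choice:

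$$\Big(b+\frac x{\sqrt3}\Big)\psi(x)=2+\sqrt3+\frac{(x-1)^2}{\sqrt3\,(2-\sqrt3+x)}.\tag{4}$$

### A. A Viewing Rule for One Station

Let $\xi=(\xi_1,\dots,\xi_K)$ be independent bits, each equal to one with probability $1-e^{-\eta}$. A *rule* chooses $u_s\in\{0,1\}$ as a function of $\xi_1,\dots,\xi_{s-1}$. Step $s$ is *open* if $u_s=1$, and it is a *hit* if $u_s=\xi_s=1$. Define

$$P=\mathbb E\,\#\{(s,s')\in\{1,\dots,K\}^2:\text{no hit lies strictly between }s\text{ and }s'\},$$

$$Q(x)=\mathbb E\sum_{s,s'=2}^{K-1}\exp\Big(-\eta x\sum_{h=\min(s,s')}^{\max(s,s')}u_h\Big).$$

Note that $K\le P\le K^2$. The number $P$ measures the gaps under feedback. The function $Q(x)$ measures them under a replay with exposures multiplied by $x$.

**Lemma 6.** *For every $\varepsilon\in(0,1)$ there are $\eta\in(0,1]$, $K$, and a rule such that $Q(x)\ge(1-\varepsilon)\psi(x)P$ for all $x\ge0$.*

*Proof.* The calculation is in the Appendix. $\square$

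The rule alternates between staying away and watching until a hit. If the hit needs exposure $X$, the next absence is about $\sqrt3e^{-X}$ times the previous one. A replay thus takes its longest absences just when it is most likely to have seen nothing.

### B. Construction of the Instance

*Parameters.* Fix $\varepsilon\in(0,1/2)$ and a rule from Lemma 6. Let $g=\lceil1/\varepsilon\rceil$. Choose an integer $R\ge2/\varepsilon$ so large that $A_0:=PR/(2gK)$ satisfies

$$\sqrt{2(1+\varepsilon)A_0+1/\eta}+\sqrt{5/\eta}\le\sqrt{2(1+2\varepsilon)A_0}.\tag{5}$$

Put $L=KR$, $\ell_j=L^j$, and $\Theta=16K/\varepsilon$. Choose an integer $m\ge L^2\Theta^2/(\varepsilon^3b^2)$. All stations will have rate $\lambda=\sqrt3\,\eta$.

*Typical arrays.* For $1\le j\le m$, a level-$j$ *slot* is a pair of integers $(p,\iota)$ with

$$\ell_{j-1}\le p<(R-1)\ell_{j-1},\qquad1\le\iota\le\nu_j.$$

An *array* assigns a string in $\{0,1\}^K$ to each slot. It is *typical* if, for every $p$ and every string $\xi$, at least $(1-\varepsilon)\nu_j\Pr(\xi)$ of the slots $(p,\iota)$ receive $\xi$. Choose $\nu_j$ so large that an array of independent strings is typical with probability at least $1-\varepsilon/K$.

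*The graph $\Gamma_j$.* For each $s=1,\dots,K$, list the distinct truncations of typical arrays to the first $s-1$ bits of each string. For each truncation, create a path of $R$ edges, called a step-$s$ *corridor*. The unique step-1 corridor begins at a *source*. Every other corridor begins where the corridor of its one-bit-shorter truncation ends. All step-$K$ corridors end at a common *sink*.

The label of a step-$s$ corridor determines, through the rule, whether step $s$ is open for each slot. Every forward path from source to sink has $L$ edges and follows the truncations of some typical array.

*The sites.* A level-0 *block* is one edge of length $b$. A level-$j$ block is $\Gamma_j$ with every edge replaced by a level-$(j-1)$ block, source first. Join $4Kg\ell_{m-1}$ level-$m$ blocks, sink to source, into a ring. The sites are the vertices of this undirected graph, with the shortest-path metric. Each block is a two-terminal series-parallel graph, so the ring is planar.

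Sources and sinks of level-$j$ blocks are called level-$j$ *terminals*. The start is a level-$m$ terminal. The *depth* of a site is the number of edges on a forward path to it from the start, modulo the length of the ring. The level-$j$ terminals are exactly the sites whose depth is divisible by $\ell_j$. Within a level-$j$ block, a corridor spans depth $R\ell_{j-1}$. The *offset* of one of its sites is the depth measured from the beginning of the corridor.

*The stations.* Each station has periodically recurring intervals of depth, called its *windows*. It is visible from every site whose depth is outside its windows. Each level $j=1,\dots,m$ has two kinds of station.

- There is a *main station* $(c,p,\iota)$ for every slot $(p,\iota)$ and every class $c$ modulo $g\ell_{j-1}$. Its windows are $[z\ell_j,(z+1)\ell_j)$ with $z\equiv c$. Within them, it is visible exactly from the sites of offset $p$ in corridors that are open for its slot.
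- There is a *guard station* for every class $c$ modulo $4Kg\ell_{j-1}$. Its windows are $[(z-1)\ell_j,(z+1)\ell_j)$ with $z\equiv c$. Within them, it is not visible.

Both moduli divide the number of level-$m$ blocks, so the windows are well defined on the ring. Each level-$j$ block corresponds to one class of main stations, with one station per slot. We call these its *active* stations.

### C. Performance with Feedback

**Lemma 7.** *Some feedback policy $\pi$ has $J(\pi)\le(1+2\varepsilon)A_0$ and all observation rates in $[(1-\varepsilon)\eta,\eta]$.*

*Proof.* The robot always moves forward and waits for $1/\sqrt3$ at every site. It gains one unit of depth per unit of time, so windows correspond to deterministic time intervals. Each wait gives exposure $\eta$ to the visible stations.

In each corridor of a level-$j$ block, the robot records one bit per slot. For an open slot $(p,\iota)$, the bit says whether its active station had an event during the wait at offset $p$. For a closed slot, the bit is a private coin with the same law. The robot then enters the corridor labeled by its record in this block, if there is one, and any next corridor otherwise. Each forward branching of the ring belongs to just one level, so these instructions do not conflict.

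The recorded array consists of independent bits. If it is typical, the robot follows its truncations, and each hit is an actual observation. A window $I$ of a main station therefore has

$$\|I\|^2\le\Big(P+\frac\varepsilon KK^2\Big)(R\ell_{j-1})^2\le(1+\varepsilon)P(R\ell_{j-1})^2.$$

These windows recur with period $g\ell_{j-1}\ell_j$, so they contribute at most $2(1+\varepsilon)A_0$ per unit time. For a guard, the corresponding contribution is at most

$$\frac{(2\ell_j)^2}{4Kg\ell_{j-1}\ell_j}=\frac Rg\le2A_0.$$

For either kind of station, let $w$ be the window length. At least $w$ waits with the station in view separate consecutive windows. Pairs of times in different windows thus contribute at most $2w^2\sum_{k\ge1}e^{-\eta wk}\le2w/\eta$ per window, which is at most $1/\eta$ per unit time.

Outside the windows, two unit intervals with $k$ other such intervals between them contribute at most $e^{-\eta k}$. The time outside the windows therefore has squared norm at most $1+2\sum_{k\ge0}e^{-\eta k}\le5/\eta$ per unit time. Now (2) and (5) give the bound on $J$.

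The observation rates exist because successive laps have the same law. Windows cover at most a fraction $1/g\le\varepsilon$ of the time, which gives the bounds on the rates. $\square$

### D. Performance without Feedback

Fix a trajectory, and regard each trip as a shortest path with zero waits. Cut time at zero and whenever the robot reaches a level-$j$ terminal different from the last one it visited. The resulting intervals are the level-$j$ *legs*, for $0\le j\le m$.

A level-$j$ leg $I$ changes the depth by $\pm\ell_j$. For $j\ge1$, it therefore consists of $k\ge L$ legs of level $j-1$, with durations $t_1,\dots,t_k$. Let $\bar t=|I|/k$. We call $I$ *steady* if $k=L$ and $|t_a-\bar t|\le\varepsilon\bar t$ for all $a$. In a steady leg the successive level-$(j-1)$ terminals have monotone depth. They therefore trace a forward path through one copy of $\Gamma_j$, or its reverse.

**Lemma 8.** *If $I$ is a steady level-$j$ leg, the average of $\|I\|_i^2$ over the active stations of the block it crosses is at least*

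$$(1-\varepsilon)^6(2+\sqrt3)\cdot2A_0\,g\ell_{j-1}|I|.$$

*Proof.* Fix a typical array whose truncations label the crossed corridors. Let $I_s$ be the union of the $R$ level-$(j-1)$ legs that cross the step-$s$ corridor. With $\theta=|I|/\ell_j\ge b$, its length lies between $(1-\varepsilon)\theta R\ell_{j-1}$ and $(1+\varepsilon)\theta R\ell_{j-1}$.

Define $x\ge0$ by $(1+\varepsilon)\theta=b+x/\sqrt3$. Travel takes at least $bR\ell_{j-1}$ of $I_s$, so waiting takes at most $xR\ell_{j-1}/\sqrt3$.

Let $2\le s\le K-1$. Until a level-$(j-1)$ leg ends, the robot stays at its starting terminal or in the interiors of the adjacent level-$(j-1)$ blocks. During $I_s$, it can thus enter other corridors only within the same level-$j$ block, and only at offsets below $\ell_{j-1}$ or above $(R-1)\ell_{j-1}$. No active station is visible there.

Consequently, the active station in slot $(p,\iota)$, with string $\xi$, receives exposure $u_s(\xi)\beta_{s,p}$ during $I_s$. Here $\beta_{s,p}$ is $\lambda$ times the time spent during $I_s$ waiting at offset $p$ of the crossed corridor. There are $(R-2)\ell_{j-1}$ values of $p$, so the average of $\beta_{s,p}$ over $p$ is at most

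$$\eta x\frac R{R-2}\le\frac{\eta x}{1-\varepsilon}.$$

For this station, (1) gives

$$\|I\|^2\ge\big((1-\varepsilon)\theta R\ell_{j-1}\big)^2\sum_{s,s'=2}^{K-1}\exp\Big(-\sum_{h=\min(s,s')}^{\max(s,s')}u_h(\xi)\beta_{h,p}\Big).$$

Average over $\iota$ using typicality, and then over $p$ using Jensen's inequality. The result is at least

$$(1-\varepsilon)^3(\theta R\ell_{j-1})^2\,Q\Big(\frac x{1-\varepsilon}\Big)\ge(1-\varepsilon)^5(\theta R\ell_{j-1})^2\psi(x)P.$$

The last step uses Lemma 6 and $\psi(x/(1-\varepsilon))\ge(1-\varepsilon)\psi(x)$. By (4), $\theta\psi(x)\ge(1-\varepsilon)(2+\sqrt3)$. The claim follows because $\theta(R\ell_{j-1})^2P=2A_0g\ell_{j-1}|I|$. $\square$

It remains to find a level at which most legs are steady. Given an open-loop policy $\pi'$ and a horizon $H$, change its trajectory after $H$ so that the current level-$m$ leg ends at a time $H'\le H+O(1)$. The constant depends only on the instance. Legs of every level then partition $[0,H']$, and (2) gives

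$$\mathbb E\|[0,H']\|_i^2\le(2J(\pi')+o(1))H\quad\text{for all }i.\tag{6}$$

**Lemma 9.** *Suppose that $J(\pi')\le4A_0$. Then there is a level $j\ge1$, possibly depending on $H$, whose steady legs in $[0,H']$ have expected total duration at least $(1-2\varepsilon-o(1))H$.*

*Proof.* Define the *defect* of a level-$j$ leg by

$$\Delta(I)=\sum_{a=1}^k\frac{\ell_{j-1}^2}{t_a}-\frac{\ell_j^2}{|I|}=\ell_{j-1}^2\left[\frac{k^2-L^2}{|I|}+\sum_{a=1}^k\frac{(t_a-\bar t)^2}{t_a\bar t^{\,2}}\right]\ge0.\tag{7}$$

The sum of all defects at levels $1,\dots,m$ telescopes. It is at most the sum of $1/|I|$ over level-0 legs. Each such leg lasts at least $b$, so this is at most $H'/b^2$. Choose a level $j$ whose expected total defect is at most $\mathbb EH'/(mb^2)$.

Call a leg of this level *slow* if $|I|>\Theta\ell_j$. If $I$ is neither slow nor steady, (7) gives

$$\Delta(I)\ge\frac{\varepsilon^2\ell_{j-1}^2}{|I|}\ge\frac{\varepsilon^2|I|}{L^2\Theta^2}.$$

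By the choice of $m$, such legs have expected total duration at most $\varepsilon\,\mathbb EH'$.

During a slow leg, the level-$j$ guard whose window is centered at the depth of the starting terminal is never visible. For that guard, $\|I\|^2=|I|^2\ge\Theta\ell_j|I|$. Sum over the $4Kg\ell_{j-1}$ guards of this level, and use (2) and (6). The expected total duration of slow legs is at most

$$\frac{4Kg\ell_{j-1}(8A_0+o(1))H}{\Theta\ell_j}=\Big(\frac{16P}{K\Theta}+o(1)\Big)H\le(\varepsilon+o(1))H.$$

All remaining legs are steady. $\square$

*Proof of Theorem 5.* Let $\pi'$ be open-loop with $J(\pi')\le4A_0$, and take $j$ from Lemma 9. Sum Lemma 8 over the steady legs using (2), and average over the $g\ell_{j-1}$ classes of main stations. Comparing with (6) and letting $H\to\infty$ gives

$$J(\pi')\ge(1-\varepsilon)^6(1-2\varepsilon)(2+\sqrt3)A_0.$$

This also holds when $J(\pi')>4A_0$. Lemma 7 completes the proof for sufficiently small $\varepsilon$. $\square$

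Theorems 1 and 5 show that the answer to Problem 1 is $2+\sqrt3$.

## V. The Value of Feedback for Point Sensors

A point sensor can alter the exposure of one station without altering that of any other, which permits a better conversion than the replay. Let $c_0=\coth(1/2)=(e+1)/(e-1)$. The parameter $\gamma$ is the largest share of observation time that a station receives in the balanced schedules of [1].

**Theorem 10 (Point Sensors).** *Every point-sensor instance satisfies*

$$J^{\rm ol}\le c_0(1+2\sqrt\gamma)^2J^{\rm fb},$$

*even if $J^{\rm ol}$ is taken over periodic policies only. Conversely, there are point-sensor instances in the Euclidean plane with $\gamma=1/n$ for which $J^{\rm ol}/J^{\rm fb}\to c_0$ as $n\to\infty$.*

*Proof. Upper bound.* Let $\mu=\max_i1/\lambda_i$, and simulate a feedback policy $\pi$ with $J(\pi)<\infty$ on $[0,H]$. Let $N_j(t)$ and $w_j(t)$ be its number of observations and its waiting time at station $j$ up to time $t$. The process

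$$M(t)=\sum_j\Big(\frac{N_j(t)}{\lambda_j}-w_j(t)\Big)$$

is a martingale, and $\mathbb EM(H)^2=\sum_j\mathbb Ew_j(H)/\lambda_j\le\mu H$.

Build an open-loop trajectory by keeping the simulated trips, deleting all waits, and inserting a wait of $1/\lambda_j$ for each simulated observation at $j$. Its duration $D=H+M(H)$ has mean $H$.

Fix a station $i$. Its $k$th simulated gap in $[0,H]$, of length $G_k$, becomes an interval of length $G_k+M_k$, where $M_k$ is the increment of $M$ over the gap. By optional stopping these increments are orthogonal, so $\sum_k\mathbb EM_k^2\le\mu H$.

Each new interval except the last ends with an inserted wait at $i$ of exposure one. Remove those waits and call the remaining intervals $E_k$. Lemma 3 and Minkowski's inequality give

$$\Big(\mathbb E\Big\|\bigcup_kE_k\Big\|^2\Big)^{1/2}\le\sqrt{c_0}\,\Big(\sqrt{(2A_i(\pi)+o(1))H}+\sqrt{\mu H}\Big).$$

On the union $E'$ of the removed waits, exposure grows at rate $\lambda_i$. Hence $\|E'\|^2\le2|E'|/\lambda_i$, and $\mathbb E\|E'\|^2\le2\mu H\le c_0\mu H$. By (2), Lemma 4 applies with

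$$C_i=c_0\big(\sqrt{A_i(\pi)}+\sqrt{2\mu}\big)^2.$$

Since $\sum_iw_i(H)\le H$, some station has $\mathbb EN_i(H)\le\sigma H$. For it, the Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sum_kG_k^2\ge H^2/(\sigma H+1)$. Thus $J(\pi)\ge1/(2\sigma)$, so $2\mu\le4\gamma J(\pi)$. The upper bound follows.

*Lower bound.* Place $n$ stations of rate one at the vertices of a regular polygon with side $\tau=\sinh1-1$. A feedback policy of the type suggested in [1] goes around the polygon and leaves each station at the first event. After the first lap, the gaps at each station are independent and identically distributed, with mean $n\sinh1$ and variance $n$. By the renewal-reward theorem,

$$J^{\rm fb}\le\frac{n\sinh1}2+\frac1{2\sinh1}.\tag{8}$$

Now fix any trajectory on $[0,H]$ and a station $i$. Let $x_1,\dots,x_v$ be the lengths of its maximal positive waits there, with $v=v_i$ and total length $w_i$. Let $B_0,\dots,B_v$ be the lengths of the complementary intervals. Set $x_{v+1}=\infty$ and

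$$q_0=B_0,\qquad q_k=B_k+e^{-x_k}q_{k-1},\qquad d_k=(1-e^{-x_k})q_{k-1}.$$

Then $\sum_{k=1}^{v+1}d_k=H-w_i$. Restricting (1) to the complementary intervals and using Cauchy–Schwarz,

$$\|[0,H]\|_i^2\ge q_0^2+\sum_{k=1}^v\big(q_k^2-e^{-2x_k}q_{k-1}^2\big)=\sum_{k=1}^{v+1}d_k^2\coth\frac{x_k}2\ge\frac{(H-w_i)^2}{1+\sum_{k=1}^v\tanh(x_k/2)}.$$

The concave function $\tanh(x/2)$ lies below its tangent at $x=1$, which is $(x+\tau)/(c_0\sinh1)$. Consecutive waits of the trajectory are separated by travel of length at least $\tau$, so $\sum_i(w_i+\tau v_i)\le H+\tau$. A second use of Cauchy–Schwarz gives

$$\sum_i\|[0,H]\|_i^2\ge\frac{(n-1)^2H^2}{n+(H+\tau)/(c_0\sinh1)}.$$

This holds for every trajectory, so

$$J^{\rm ol}\ge\frac{(n-1)^2}{2n}\,c_0\sinh1.$$

Together with (8) and the upper bound, this shows that the ratio tends to $c_0$. $\square$

## VI. Conclusion

For the mean age of Poisson observations, with arbitrary footprints and metric travel times, the worst-case value of feedback is exactly $2+\sqrt3$. Replaying a feedback policy on simulated events attains this guarantee and preserves the balance among stations. Periodic policies approach it. For point sensors with no dominant station, the constant tends to $(e+1)/(e-1)$. Both constants exceed the factor of two that is available when switching is free.

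Two questions remain. First, for point sensors with unrestricted $\gamma$, our results place the worst-case ratio between $(e+1)/(e-1)$ and $2+\sqrt3$, and we do not know its exact value. Second, the instances of Section IV are very large and have irregular footprints. It would be useful to know the constant for disc-shaped footprints in the Euclidean plane.

## Appendix: Technical Proof

*Proof of Lemma 6.* Let $Z,Z_1,Z_2,\dots$ be independent geometric variables with $\Pr(Z>z)=e^{-\eta z}$ for integers $z\ge0$. Let $\phi(x)=\mathbb Ee^{-x\eta Z}$. The variable $\eta Z$ has the law of $\eta\lceil X/\eta\rceil$ for a unit exponential $X$. Hence $\phi(x)\to1/(1+x)$ as $\eta\to0$. The convergence is uniform on $[0,\infty)$, because the functions are nonnegative and decreasing and the limit is continuous and vanishes at infinity.

Set $W_1=1$ and $W_{k+1}=W_ke^{-\eta Z_k}/\sqrt{\phi(2)}$. Each $W_k$ is bounded and has $\mathbb EW_k^2=1$. For $k\le l$, independence gives

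$$\mathbb E\big[W_kW_l\,e^{-x\eta(Z_k+\cdots+Z_{l-1})}\big]=\rho_\eta(x)^{l-k},\qquad\rho_\eta(x)=\frac{\phi(1+x)}{\sqrt{\phi(2)}}.\tag{9}$$

As $\eta\to0$, $\rho_\eta(x)$ tends uniformly to $\rho(x)=\sqrt3/(2+x)$. Also $\rho(x)\le\sqrt3/2<1$, so as $d\to\infty$,

$$\frac1d\sum_{k,l=1}^d\rho(x)^{|k-l|}\to\frac{1+\rho(x)}{1-\rho(x)}=\psi(x)$$

uniformly in $x$. Since $\psi\ge1$, we can fix $d$ and then $\eta\le1$ such that

$$\sum_{k,l=1}^d\rho_\eta(x)^{|k-l|}\ge(1-\varepsilon/2)\,d\,\psi(x)\quad\text{for all }x\ge0.\tag{10}$$

For a large number $B$, define a rule on an infinite bit string as follows. In round $k=1,\dots,d$, stay closed for $G_k=\lceil BW_k\rceil+1$ steps, then stay open up to and including the next hit. Take $Z_k$ to be the number of open steps in the round. These numbers have the law specified above, and $W_k$ is known when round $k$ begins. After round $d$, stay open. Truncate the rule at $K=\lceil B^{3/2}\rceil$ steps.

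As $B\to\infty$, all $d$ rounds end before step $K$ with probability tending to one. On that event, the $k$th closed stretch has at least $BW_k$ steps in $\{2,\dots,K-1\}$. Exactly $Z_k+\cdots+Z_{l-1}$ open steps separate closed stretches $k\le l$. By (9), (10), and the boundedness of the $W_k$,

$$Q(x)\ge B^2\big((1-\varepsilon/2)\,d\,\psi(x)-o(1)\big)$$

uniformly in $x$.

Count step zero as a hit. Each pair counted by $P$ lies in one of the first $K+1$ intervals between consecutive hits of the untruncated rule, endpoints included. Therefore

$$P\le\sum_{k=1}^d\mathbb E(G_k+Z_k+1)^2+(K+1)\,\mathbb E(Z+1)^2=dB^2+O(B^{3/2}).$$

For sufficiently large $B$, the last two estimates give $Q(x)\ge(1-\varepsilon)\psi(x)P$ for all $x\ge0$. $\square$
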